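# A Short Proof of Convergence for Decentralized Online Learning with Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a network of agents that learn functions in a reproducing kernel Hilbert space by taking compressed stochastic gradient steps on a consensus penalty. The main theorem of Koppel, Paternain, Richard and Ribeiro states that, for a constant step-size $\eta$, the limit inferior of the distance to the penalized optimum is almost surely at most an explicit radius of order $\sqrt\eta$. We derive it from one linear recursion, Fatou's lemma and the monotone class theorem, with no stopped process and no martingale theory. The proof also yields a strictly smaller radius, which is attained in an example. Like the original proof, it requires an unbiased stochastic gradient. The gradient formula printed in the original paper omits a term. We restore that term, show that the theorem is false without it, and prove the corresponding result for the printed formula when the agents share a feature distribution.

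## I. Introduction

We consider $V$ agents that observe separate data streams and cooperate over a graph to learn a function in a reproducing kernel Hilbert space (RKHS). Functional stochastic gradient descent [2] enlarges the representation of this function with every sample. The Greedy Projected Penalty Method of Koppel, Paternain, Richard and Ribeiro [1] therefore compresses each iterate by matching pursuit [3], following the centralized method of [4]. The main result of [1], its Theorem 1, is that with step-size $\eta<1/\lambda$ and compression budget $K\eta^{3/2}$,

$$
\liminf_{t\to\infty}\|f_t-f_c^*\|\le\Delta:=\frac{\sqrt\eta}{\lambda}\Big(KV+\sqrt{K^2V^2+\lambda\sigma^2}\Big)\quad\text{a.s.}\tag{1}
$$

Here $f_c^*$ is the penalized optimum, $\lambda$ is the regularizer, and $\sigma^2$ bounds the second moment of the compressed gradient.

The proof in [1] derives a descent inequality and solves a quadratic to find where the drift becomes negative. It then stops the process at that threshold, checks by cases that the result is a supermartingale, and concludes from its almost sure convergence as in [4, Theorem 2]. Stopping is also the classical route to such statements for subgradient methods [5] and in drift analysis [6]. The survey [7] restates the result, while the main guarantees for later compressed kernel methods [8], [9] hold in expectation. We know of no earlier proof of (1) that avoids stopping.

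In this work, we observe that the calculation behind a bound in expectation already proves (1). A *linear* mean-square recursion can be integrated over any event that depends on finitely many samples. By Fatou's lemma, the limit inferior of the squared error then obeys the same bound on average over every such event. These events generate all the others, so the bound holds almost surely. This replaces the threshold, the stopped process, the case analysis and the supermartingale convergence theorem.

The ingredients are standard. The one-step expansion is the usual one for strongly convex objectives [10], and it also underlies Proposition 1 and Lemma 1 of [1]. Absorbing a bias into the contraction is common in the study of biased gradients [11]. The extension from finite histories to all events is the measure-theoretic step behind Lévy's zero-one law [12, Ch. 14]. Our contribution is to combine them into a short proof of (1) with a better constant. No lemma of [1] or [4] is used.

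Sections II and III describe the problem and the method, including the correction to the gradient formula. Section IV states the results, Section V gives two examples, and Section VI concludes. Appendix A verifies unbiasedness, which [1] takes as given. Appendices B and C contain the proof of the theorem.

## II. Problem Formulation

Let $\mathcal H$ be an RKHS on $\mathcal X\subset\mathbb R^p$ with kernel $\kappa$, so that $h(\mathbf x)=\langle h,\kappa(\mathbf x,\cdot)\rangle_{\mathcal H}$ for $h\in\mathcal H$. The agents $i=1,\dots,V$ are the nodes of a connected symmetric graph, and $n_i$ is the set of neighbors of $i$. Agent $i$ has a loss $\ell_i$, a random pair $(\mathbf x_i,y_i)\in\mathcal X\times\mathcal Y$, and a function $f_i\in\mathcal H$. We write $f=(f_1,\dots,f_V)\in\mathcal H^V$, with $\|f\|^2=\sum_i\|f_i\|_{\mathcal H}^2$.

Given $\lambda,c>0$, the network seeks the minimizer $f_c^*$ of

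$$
\psi_c(f)=\mathbb E\sum_{i=1}^V\Big(\ell_i(f_i(\mathbf x_i),y_i)+\frac\lambda2\|f_i\|_{\mathcal H}^2+\frac c2\sum_{j\in n_i}\big[f_i(\mathbf x_i)-f_j(\mathbf x_i)\big]^2\Big).\tag{2}
$$

At times $t=0,1,\dots$ it observes independent copies $(\mathbf x_{i,t},y_{i,t})_{i\le V}$ of $(\mathbf x_i,y_i)_{i\le V}$. Let $\mathcal F_t$ be the $\sigma$-algebra generated by the samples observed before time $t$. As is implicit in [1], the expectation in (2) is finite, and the kernel, losses and compression rule are measurable.

## III. Algorithm Development

### A. Functional Stochastic Gradient

Let $g_t$ be the gradient at $f_t$ of the sum inside the expectation in (2), evaluated at the sample of time $t$. By the reproducing property, its components are

$$
g_{i,t}=\ell_i'(f_{i,t}(\mathbf x_{i,t}),y_{i,t})\,\kappa(\mathbf x_{i,t},\cdot)+\lambda f_{i,t}+c\,(p_{i,t}+q_{i,t}),\tag{3}
$$

where

$$
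p_{i,t}=\sum_{j\in n_i}(f_{i,t}-f_{j,t})(\mathbf x_{i,t})\,\kappa(\mathbf x_{i,t},\cdot),\qquad
q_{i,t}=\sum_{j\in n_i}(f_{i,t}-f_{j,t})(\mathbf x_{j,t})\,\kappa(\mathbf x_{j,t},\cdot).
$$

**Remark 1.** The method of [1] is derived and analyzed as a descent along this gradient. However, the explicit formula [1, eq. (14)] omits $q_{i,t}$, which arises because $f_i$ also appears in the penalties of the neighbors of $i$. We call (3) without $q_{i,t}$ the *truncated direction*. Restoring the term keeps the method decentralized: agent $i$ already receives $\mathbf x_{j,t}$ from neighbor $j$, and needs only the additional scalar $f_{j,t}(\mathbf x_{j,t})$.

### B. Compression

Starting from $f_0=0$, each agent computes

$$
\tilde f_{i,t+1}=f_{i,t}-\eta g_{i,t},\qquad f_{i,t+1}=\mathrm{KOMP}(\tilde f_{i,t+1},\epsilon).\tag{4}
$$

Kernel orthogonal matching pursuit (KOMP) repeatedly deletes the least useful term of the kernel expansion and refits the remaining weights. It stops when no terms remain, or when any further deletion would move it more than $\epsilon$ from its input. The proof uses only the resulting guarantee

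$$
\|f_{i,t+1}-\tilde f_{i,t+1}\|_{\mathcal H}\le\epsilon.\tag{5}
$$

## IV. Convergence Analysis

Define the compressed gradient $\tilde g_t=(f_t-f_{t+1})/\eta$ and the error $r_t=\|f_t-f_c^*\|$. We work under the three assumptions of [1].

**Assumption 1.** The sets $\mathcal X$ and $\mathcal Y\subset\mathbb R$ are compact, and $\kappa(\mathbf x,\mathbf x)\le X^2<\infty$ on $\mathcal X$.

**Assumption 2.** Each $\ell_i(\cdot,y)$ is convex, differentiable and $C$-Lipschitz on $\mathbb R$.

**Assumption 3.** For all $t$, $\ \mathbb E[\|\tilde g_t\|^2\mid\mathcal F_t]\le\sigma^2$.

The first two assumptions make $\psi_c$ continuous and $\lambda$-strongly convex, so $f_c^*$ exists and is unique. They also give the unbiasedness identity asserted in [1, eq. (27)].

**Proposition 1.** *Under Assumptions 1 and 2, $\psi_c$ is Gâteaux differentiable and*

$$
\mathbb E[g_t\mid\mathcal F_t]=\nabla\psi_c(f_t).\tag{6}
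$$

*If $\mathbf x_1,\dots,\mathbf x_V$ have the same distribution, the truncated direction satisfies (6) with $\psi_{c/2}$ in place of $\psi_c$.*

*Proof:* See Appendix A. ∎

From now on, fix $0<\eta<1/\lambda$ and $\epsilon=K\eta^{3/2}$ with $K>0$, and set

$$
\rho=\frac{\sqrt\eta}{\lambda}\sqrt{K^2V+\lambda\sigma^2}.\tag{7}
$$

The only estimate we need is that the excess of $r_t^2$ over $\rho^2$ contracts in conditional mean.

**Lemma 1 (Linear recursion).** *Under Assumptions 1–3, each $r_t^2$ is integrable and*

$$
\mathbb E[\,r_{t+1}^2-\rho^2\mid\mathcal F_t\,]\le(1-\eta\lambda)\,(r_t^2-\rho^2).\tag{8}
$$

*Proof:* See Appendix B. ∎

Inequality (8) holds both inside and outside the ball of radius $\rho$. It can therefore be iterated without tracking when the iterates enter the ball, which leads to the main result.

**Theorem 1.** *Under Assumptions 1–3, with $0<\eta<1/\lambda$ and $\epsilon=K\eta^{3/2}$, the iterates (4) satisfy*

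$$
\liminf_{t\to\infty}\|f_t-f_c^*\|\le\rho\quad\text{a.s.}\tag{9}
$$

*Since $\rho<\Delta$, the bound (1) follows. The same holds if $g_t$ is replaced by any $\mathcal F_{t+1}$-measurable direction satisfying (6).*

*Proof:* See Appendix C. ∎

Applying the last sentence of the theorem to $\psi_{c/2}$, by way of Proposition 1, gives a guarantee for the formula printed in [1].

**Corollary 1.** *Suppose that (4) is run with the truncated direction, that Assumptions 1–3 hold, and that the agents share a feature distribution. Then $\liminf_t\|f_t-f_{c/2}^*\|\le\rho$ almost surely.*

The losses and label distributions may still differ between agents. We make no claim about the truncated direction when the feature distributions differ.

## V. Examples

In both examples $\mathcal X$ is a single point and $\kappa=1$, so $\mathcal H=\mathbb R$. KOMP then returns $0$ if its input has absolute value at most $\epsilon$, and otherwise returns the input. We take $\ell_i(z,y)=-yz$ with deterministic labels, so Assumptions 1 and 2 hold.

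### A. The Radius Is Attained

Let $y_i=K\sqrt\eta$ for all $i$. A step from $f_t=0$ gives $\tilde f_{i,t+1}=\epsilon$, which is compressed to $0$. Hence $f_t=0$ for all $t$, and Assumption 3 holds with $\sigma=0$. Every component of $f_c^*$ equals $K\sqrt\eta/\lambda$. Thus $r_t=K\sqrt{\eta V}/\lambda=\rho$ for all $t$, whereas $\Delta=2\sqrt V\rho$.

### B. The Omitted Term Is Needed

Take two adjacent agents with $y_1=1$, $y_2=-1$, $\lambda=c=K=1$ and $\eta=10^{-4}$. Then

$$
\psi_c(f)=-f_1+f_2+\tfrac12(f_1^2+f_2^2)+(f_1-f_2)^2,\qquad f_c^*=(\tfrac15,-\tfrac15).
$$

The truncated direction gives $f_t=(a_t,-a_t)$, where $a_0=0$ and $a_{t+1}=a_t+\eta(1-3a_t)$. This sequence increases to $1/3$. Compression never changes it, because $a_t\ge\eta>\epsilon$ for $t\ge1$. Since $\|\tilde g_t\|^2=2(1-3a_t)^2$, Assumption 3 holds with $\sigma^2=2$. Nevertheless,

$$
\lim_{t\to\infty} r_t=\frac{2\sqrt2}{15}>0.18,\qquad \Delta=\frac{2+\sqrt6}{100}<0.05.
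$$

So (1) is false for the truncated direction, and the theorem of [1] must be read with the unbiased gradient that its proof uses. The limit $(1/3,-1/3)$ is $f_{c/2}^*$, in agreement with Corollary 1.

## VI. Conclusion

The almost sure guarantee for the Greedy Projected Penalty Method follows from integrating a linear mean-square recursion over events in the finite past. The argument covers the full range of step-sizes and budgets in [1], and it reduces the explicit dependence of the radius on the network size from $V$ to $\sqrt V$. The separate results of [1] on model order and on the limit $c\to\infty$ are neither used nor revisited here.

## Appendix A: Proof of Proposition 1

We have $|\ell_i'|\le C$, $\|\kappa(\mathbf x,\cdot)\|_{\mathcal H}\le X$ and $|f_i(\mathbf x)|\le X\|f\|$. The gradient (3) is therefore bounded on bounded subsets of $\mathcal H^V$, uniformly in the sample. By dominated convergence, (2) may be differentiated under the expectation. This gives (6), because $f_t$ is $\mathcal F_t$-measurable and the sample at time $t$ is independent of $\mathcal F_t$.

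If the features have a common distribution, then $p_{i,t}$ and $q_{i,t}$ have the same conditional mean. Hence so do $c\,p_{i,t}$ and $\frac c2(p_{i,t}+q_{i,t})$, which proves the second claim. ∎

## Appendix B: Proof of Lemma 1

Assumption 3 gives $\mathbb E\|f_{t+1}-f_t\|^2\le\eta^2\sigma^2$, so each $r_t^2$ is integrable. Put $u_t=f_t-f_c^*$. The functional $\psi_c-\frac\lambda2\|\cdot\|^2$ is convex, so its gradient is monotone. Together with $\nabla\psi_c(f_c^*)=0$ and (6), this yields

$$
\mathbb E[\langle u_t,g_t\rangle\mid\mathcal F_t]=\langle u_t,\nabla\psi_c(f_t)-\nabla\psi_c(f_c^*)\rangle\ge\lambda r_t^2.\tag{10}
$$

By (4) and (5), $\|g_t-\tilde g_t\|^2\le V\epsilon^2/\eta^2=\eta K^2V$. The inequality $2\langle a,b\rangle\le\lambda\|a\|^2+\|b\|^2/\lambda$ then gives

$$
2\langle u_t,g_t-\tilde g_t\rangle\le\lambda r_t^2+\eta K^2V/\lambda.\tag{11}
$$

Since $u_{t+1}=u_t-\eta\tilde g_t$,

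$$
r_{t+1}^2=r_t^2-2\eta\langle u_t,g_t\rangle+2\eta\langle u_t,g_t-\tilde g_t\rangle+\eta^2\|\tilde g_t\|^2.
$$

Condition on $\mathcal F_t$ and apply (10), (11) and Assumption 3:

$$
\mathbb E[r_{t+1}^2\mid\mathcal F_t]\le(1-\eta\lambda)r_t^2+\eta^2\big(K^2V/\lambda+\sigma^2\big)=(1-\eta\lambda)r_t^2+\eta\lambda\rho^2.
$$

Subtracting $\rho^2$ gives (8). ∎

## Appendix C: Proof of Theorem 1

We use the monotone class theorem [13, Theorem 3.4]: a family of sets that contains an algebra, and is closed under limits of increasing and of decreasing sequences, contains the $\sigma$-algebra generated by that algebra.

Let $L=\liminf_t r_t^2$, and let $A\in\mathcal F_n$ for some $n$. Since $A\in\mathcal F_t$ for all $t\ge n$, we may integrate (8) over $A$ and iterate. As $0<1-\eta\lambda<1$,

$$
\mathbb E[(r_t^2-\rho^2)\mathbf 1_A]\le(1-\eta\lambda)^{t-n}\,\mathbb E[(r_n^2-\rho^2)\mathbf 1_A]\xrightarrow[t\to\infty]{}0.
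$$

Fatou's lemma, applied to $r_t^2\mathbf 1_A\ge0$, now gives

$$
\mathbb E[L\,\mathbf 1_A]\le\rho^2\,\mathbb P(A).\tag{12}
$$

In particular $\mathbb E L\le\rho^2$, so both sides of (12) are finite measures in $A$, and (12) is preserved under monotone limits of events. It holds on the algebra $\bigcup_n\mathcal F_n$, and hence on the $\sigma$-algebra this generates. That $\sigma$-algebra contains $A=\{L>\rho^2\}$, for which (12) reads $\mathbb E[(L-\rho^2)_+]\le0$. Therefore $L\le\rho^2$ almost surely, which is (9).

The only property of $g_t$ used here or in Appendix B is (6), so the last assertion of the theorem follows as well. ∎

## References

[1] A. Koppel, S. Paternain, C. Richard, and A. Ribeiro, "Decentralized online learning with kernels," arXiv:1710.04062, 2017. All references to its statements and formulas are to this version.

[2] J. Kivinen, A. J. Smola, and R. C. Williamson, "Online learning with kernels," *IEEE Trans. Signal Process.*, vol. 52, no. 8, 2004.

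[3] P. Vincent and Y. Bengio, "Kernel matching pursuit," *Machine Learning*, vol. 48, 2002.

[4] A. Koppel, G. Warnell, E. Stump, and A. Ribeiro, "Parsimonious online learning with kernels via sparse projections in function space," arXiv:1612.04111, 2016.

[5] A. Nedić and D. P. Bertsekas, "Incremental subgradient methods for nondifferentiable optimization," *SIAM J. Optim.*, vol. 12, no. 1, 2001.

[6] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, no. 3, 1982.

[7] A. Koppel, A. S. Bedi, K. Rajawat, and B. M. Sadler, "Optimally compressed nonparametric online learning," arXiv:1909.11555, 2019.

[8] A. S. Bedi, A. Koppel, K. Rajawat, and P. Sanyal, "Nonparametric compositional stochastic optimization for risk-sensitive kernel learning," arXiv:1902.06011, 2019.

[9] A. Chakraborty, K. Rajawat, and A. Koppel, "Sparse representations of positive functions via first and second-order pseudo-mirror descent," arXiv:2011.07142, 2020.

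[10] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, "Robust stochastic approximation approach to stochastic programming," *SIAM J. Optim.*, vol. 19, no. 4, 2009.

[11] A. Ajalloeian and S. U. Stich, "On the convergence of SGD with biased gradients," arXiv:2008.00051, 2020.

[12] D. Williams, *Probability with Martingales*. Cambridge University Press, 1991.

[13] P. Billingsley, *Probability and Measure*, 3rd ed. Wiley, 1995.
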